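# Sharp Thresholds for the FR and DY Conjugate Gradient Methods with the Chen–Chen Steplength

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Chen replaced the line search in conjugate gradient methods by the formula $\alpha_k=-\delta g_k^Td_k/(\|g_k\|^2+\|d_k\|^2)$ with $\delta\mu<1$, where $\mu$ is a Lipschitz constant of the gradient. We determine how far this restriction can be relaxed for the FR method (with a bounded level set) and the DY method (with a strongly convex objective). Both converge globally for $\delta\mu<2$, and we prove the following: (1) For $\delta\mu=2$, both converge globally if the third derivative is Lipschitz continuous; (2) For $\delta\mu=2$ and every $\eta<1$, each can fail, in a dimension depending on $\eta$, on a strongly convex function whose third derivative is $\eta$-Hölder continuous and whose condition number is arbitrarily close to one; (3) For $\delta\mu>2$, each can fail on a strongly convex $C^\infty$ function of two variables. At $\delta\mu=2$ the CD and PRP methods can fail on $C^\infty$ functions, whereas the LS method, when well defined, needs only a Lipschitz gradient and a bounded level set.

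**Keywords** unconstrained optimization; conjugate gradient method; steplength formula; global convergence; counterexample

**MR(2010) Subject Classification** 90C30; 65K05

## 1. Introduction

A conjugate gradient method for minimizing $f:\mathbb R^n\to\mathbb R$ generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. With $y_k=g_{k+1}-g_k$, the conjugate descent, Fletcher–Reeves, Polak–Ribière–Polyak, Liu–Storey and Dai–Yuan methods use

$$\beta_{k+1}^{CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k},\quad \beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_{k+1}^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta_{k+1}^{LS}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k},\quad \beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Global convergence means that the method stops at a stationary point or satisfies

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.3}$$

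To avoid a line search, Sun and Zhang [1] and Chen and Sun [2] took

$$\alpha_k=-\frac{\delta g_k^Td_k}{d_k^TQ_kd_k} \tag{1.4}$$

with positive definite matrices $Q_k$. For a family containing the PRP and LS methods, Labat and Idier [3] allowed any $\delta\in(0,2)$ when $Q_k$ defines a quadratic upper model of $f$. Chen and Chen [4] introduced

$$\alpha_k=-\frac{\delta g_k^Td_k}{\|g_k\|^2+\|d_k\|^2}. \tag{1.5}$$

For a $\mu$-Lipschitz gradient, a bounded level set and $\delta\mu<1$, they stated the global convergence of all five methods, assuming strong convexity for DY.

We ask how large $\delta$ may be in (1.5). The value $\delta=2/\mu$ is natural, since it gives the classical steplength $1/\mu$ when $d_k=-g_k$. It also separates (1.5) from (1.4). With $Q_k=I$ and $\delta=2/\mu$, formula (1.4) makes no progress on $\mu\|x\|^2/2$. In (1.5), the term $\|g_k\|^2$ ensures that every nonzero step still decreases $f$. Whether this decrease is enough turns out to depend on the regularity of the third derivative. Write $C^{3,\eta}$ for the functions whose third derivative is $\eta$-Hölder continuous. Under the assumptions of [4] on $f$, and with no restriction on the dimension, the FR and DY methods behave as follows.

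| Smoothness of $f$ | $\delta\mu<2$ | $\delta\mu=2$ | $\delta\mu>2$ |
|---|---|---|---|
| Lipschitz gradient, or $C^{3,\eta}$ with $\eta<1$ | converge | can fail | can fail |
| $C^{3,1}$, or $C^\infty$ | converge | converge | can fail |

The first column follows from standard arguments in the manner of [3,5,6] and is included for completeness. The main result is the middle column, Theorems 2.10 and 3.6. In the counterexample, $f$ is strongly convex, its condition number is as close to one as desired, every direction satisfies the sufficient descent condition, and every step decreases $f$.

Counterexamples are commonly built by prescribing the iterates and then fitting a function to them. Powell [7] and Diao [8] did so for nonconvex problems with line searches, and Lucambio Pérez and Prudente [9] for biobjective FR and DY methods. The closest work in spirit is that of Liu, Wang, Wen, Yuan and Zhang [10]. They showed that a Lipschitz Hessian is the sharp Hölder condition for convergence of the DFP method with Wolfe steps on strongly convex functions of two variables. Like them, we use iterates that spiral towards a circle and corrections with disjoint supports. Here, however, the steplengths cannot be chosen, and the Hessian must obey an upper bound that is attained on the limit circle.

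Section 2 proves the convergence results, and Section 3 constructs the examples.

## 2. Analysis of global convergence

Throughout, $f$ is continuous and $g_k\ne0$ for all $k$. Formula (1.5) is used with its sign, also when $d_k$ is not a descent direction. The first two assumptions are those of [4].

**Assumption 2.1** The level set $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is $\mu$-Lipschitz on an open neighborhood $\mathcal N$ of $\mathcal L$.

**Assumption 2.2** Assumption 2.1 holds, and $(\nabla f(x)-\nabla f(x'))^T(x-x')\ge\lambda\|x-x'\|^2$ on $\mathcal N$ for some $\lambda>0$.

**Assumption 2.3** $f\in C^3(\mathcal N)$, and its third derivative is locally Lipschitz on $\mathcal N$.

**Remark 2.4** Replacing $(f,\delta)$ by $(f/a,a\delta)$ with $a>0$ leaves the iterates unchanged. In the lemmas and proofs of this section we therefore take $\mu=1$.

Below, $C$ denotes positive constants independent of $k$, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. Put $s_k=x_{k+1}-x_k$, $G_k=\|g_k\|$, $\Delta_k=f(x_k)-f(x_{k+1})$ and

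$$t_k=-\frac{g_k^Td_k}{G_k^2},\quad N_k=\frac{\|d_k\|}{G_k},\quad \omega_k=\frac{\delta N_k^2}{1+N_k^2},\quad p_k=\frac{s_k^Ty_k}{\|s_k\|^2},\quad \rho_k=1-\omega_kp_k,$$

with $p_k=1$ if $s_k=0$. Then (1.5) gives

$$-g_k^Ts_k=\frac{\delta t_k^2G_k^2}{1+N_k^2},\qquad \|s_k\|^2=-\omega_kg_k^Ts_k,\qquad g_{k+1}^Td_k=\rho_kg_k^Td_k. \tag{2.1}$$

The function $\phi(x)=\frac12\|x\|^2-f(x)$ is convex on each convex subset of $\mathcal N$. Set

$$B_k=\phi(x_{k+1})-\phi(x_k)-\nabla\phi(x_k)^Ts_k .$$

**Lemma 2.5** *Let Assumption 2.1 hold, $x_k\in\mathcal L$ and $\omega_k\le2$. Then $[x_k,x_{k+1}]\subset\mathcal L$, $B_k\ge0$ and*

$$\Delta_k=\Big(1-\frac{\omega_k}2\Big)\frac{\delta t_k^2G_k^2}{1+N_k^2}+B_k. \tag{2.2}$$

*In particular, for $\delta=2$,*

$$\Delta_k=\frac{2t_k^2G_k^2}{(1+N_k^2)^2}+B_k,\qquad \sum_k\Delta_k<\infty. \tag{2.3}$$

**Proof** If $0\le a\le1$ and $[x_k,x_k+as_k]\subset\mathcal N$, then

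$$f(x_k+as_k)\le f(x_k)+a(1-a\omega_k/2)\,g_k^Ts_k\le f(x_k).$$

Since $\mathcal L$ is compact and $\mathcal N$ is open, continuation in $a$ shows that the whole segment lies in $\mathcal L$. Thus $B_k\ge0$. The remaining claims follow from (2.1) and the identity $\Delta_k=-g_k^Ts_k-\frac12\|s_k\|^2+B_k$. □

The next lemma uses the usual normalizations of the FR and DY directions; see [5,6].

**Lemma 2.6** *Let $\delta\le2$.*

*(1) For the FR method under Assumption 2.1, put $u_k=-d_k/G_k^2$ and $R_k=\|u_k\|$. Then $N_k=G_kR_k$ and*

$$u_{k+1}=u_k+\frac{g_{k+1}}{G_{k+1}^2},\qquad t_{k+1}=1+\rho_kt_k,\qquad R_{k+1}^2-R_k^2=\frac{2t_{k+1}-1}{G_{k+1}^2}. \tag{2.4}$$

*If $|t_k|<1/4$, then $1/4<t_{k+1}<7/4$.*

*(2) Under Assumption 2.2 the DY method is well defined and $1/2\le t_k\le C$. With $u_k=d_k/(g_k^Td_k)$ and $R_k=\|u_k\|$, we have $N_k=t_kG_kR_k$ and*

$$t_{k+1}=\frac1{\omega_kp_k},\qquad R_{k+1}^2-R_k^2=\frac{1-\rho_k^2}{G_{k+1}^2}\ge0. \tag{2.5}$$

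**Proof** (1) The first identity is (1.2). The other two follow from $t_k=g_k^Tu_k$ and (2.1). The last claim holds because $|\rho_k|\le3$.

(2) We have $t_1=1$. If $t_k\ge1/2$, then $N_k\ge1/2$, so $\delta\lambda/5\le\omega_kp_k<2$. Hence $d_k^Ty_k=(1-\rho_k)t_kG_k^2>0$ and

$$d_{k+1}=-g_{k+1}-\frac{G_{k+1}^2}{1-\rho_k}u_k .$$

Since $g_{k+1}^Tu_k=\rho_k$, we obtain $t_{k+1}=1/(1-\rho_k)$ and $u_{k+1}=u_k+(1-\rho_k)g_{k+1}/G_{k+1}^2$. The claims follow by induction. □

Smoothness enters through Glaeser's inequality [11], which we prove in the form needed.

**Lemma 2.7** *Let Assumptions 2.1 and 2.3 hold, and put $\Psi(x,e)=(e^T\nabla^2\phi(x)e)^{1/2}$. For unit vectors $e,e'$ and segments $[x,x']\subset\mathcal L$,*

$$|\Psi(x,e)-\Psi(x',e')|\le C(\|x-x'\|+\|e-e'\|).$$

**Proof** Since $0\preceq\nabla^2\phi\preceq2I$, the function $\Psi=\|(\nabla^2\phi)^{1/2}e\|$ is Lipschitz in $e$. Choose $r_0>0$ such that the closed $r_0$-neighborhood of $\mathcal L$ lies in $\mathcal N$. For $x\in\mathcal L$ and a unit vector $w$, let $\psi(a)=\Psi(x+aw,e)^2$ for $|a|\le r_0$. There is $K$, independent of $x,w,e$, such that $\psi'$ is $K$-Lipschitz and $|\psi'(0)|\le Kr_0$. Therefore

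$$0\le\psi(-\psi'(0)/K)\le\psi(0)-\psi'(0)^2/(2K).$$

So, for every $b>0$, the $x$-gradient of $(\Psi^2+b)^{1/2}$ has norm at most $\sqrt{K/2}$ on $\mathcal L$. Let $b\to0$. □

**Lemma 2.8** *Let Assumptions 2.1 and 2.3 hold and $\delta=2$. If $s_k\neq0$ and $0<\ell\le1/2$, then*

$$0\le1-p_k\le\frac{3B_k}{\ell\|s_k\|^2}+C\ell^3\|s_k\|^2, \tag{2.6}$$

*with $C$ independent of $\ell$. Moreover, for all $k$,*

$$|G_{k+1}^2-G_k^2|\le C\sqrt{\Delta_k}. \tag{2.7}$$

**Proof** Let $\psi(a)=\Psi(x_k+as_k,s_k/\|s_k\|)^2$. Then

$$1-p_k=\int_0^1\psi(a)\,da,\qquad B_k=\|s_k\|^2\int_0^1(1-a)\psi(a)\,da. \tag{2.8}$$

By Lemma 2.7, $\psi(a)\le2\psi(a-\ell)+C\ell^2\|s_k\|^2$ on $[1-\ell,1]$. Hence $\int_0^1\psi\le3\int_0^{1-\ell}\psi+C\ell^3\|s_k\|^2$. As $1-a\ge\ell$ on $[0,1-\ell]$, this proves (2.6).

Next let $z=s_k-y_k=\nabla\phi(x_{k+1})-\nabla\phi(x_k)$. These vectors are bounded, so we can fix $b\in(0,1/2]$, independent of $k$, with $b\|z\|\le r_0$. Convexity of $\phi$ on the $r_0$-neighborhood of $[x_k,x_{k+1}]$ and the bound $\nabla^2\phi\preceq2I$ give

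$$0\le\phi(x_{k+1}-bz)-\phi(x_k)-\nabla\phi(x_k)^T(s_k-bz)\le B_k-b\|z\|^2+b^2\|z\|^2.$$

Thus $\|z\|^2\le C\Delta_k$. Finally, $g_{k+1}=g_k+s_k-z$ and $\|g_k+s_k\|^2-G_k^2=-2(\Delta_k-B_k)$. Since $g_k$, $s_k$ and $\Delta_k$ are bounded, (2.7) follows. □

We first treat the range in which $\omega_k$ stays away from 2. The FR argument in [4] infers boundedness of $d_k$ from $\beta_k\to1$. That inference is not valid in general, and we do not use it.

**Theorem 2.9** *Relation (1.3) holds in each of the following cases:*

*(1) the FR or PRP method, under Assumption 2.1, with $0<\delta\mu<2$;*

*(2) the DY method, under Assumption 2.2, with $0<\delta\mu<2$;*

*(3) the LS method, under Assumption 2.1, with $0<\delta\mu<20/9$, provided that $g_k^Td_k\ne0$ for all $k$.*

**Proof** For LS, $\|\beta_{k+1}d_k\|\le G_{k+1}\|s_k\|\|d_k\|/|g_k^Td_k|=\omega_kG_{k+1}$. By induction, $N_k\le3$ and $\omega_k\le9\delta/10<2$. Thus $\sup_k\omega_k<2$ in all cases.

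Suppose that $G_k\ge\gamma>0$ for all $k$. By (2.1) and (2.2),

$$\sum_k\frac{t_k^2}{1+N_k^2}<\infty,\qquad s_k\to0. \tag{2.9}$$

For FR, (2.4) and $2t-1\le t^2$ give

$$\frac{1+R_{k-1}^2}{1+R_k^2}\ge1-\frac{Ct_k^2}{1+N_k^2}.$$

So $R_k$ is bounded. Then (2.9) gives $t_k\to0$, contrary to Lemma 2.6.

For PRP, $\beta_k\to0$. Hence $d_k$ is bounded, $d_k+g_k\to0$, and $t_k,N_k\to1$. For DY, (2.5) gives $R_k^2\le Ck$, so $t_k^2/(1+N_k^2)\ge1/(Ck)$. For LS, $t_{k+1}=1+\rho_kg_{k+1}^Ty_k/G_{k+1}^2\to1$ and $N_k\le3$. Each conclusion contradicts (2.9). □

**Theorem 2.10** *Let $\delta\mu=2$ and let Assumption 2.3 hold. Then (1.3) holds for the FR method under Assumption 2.1, and for the DY method under Assumption 2.2.*

**Proof** Suppose that $G_k\ge\gamma>0$, so that $G_k\asymp1$. We shall use

$$1+\rho_k=\frac2{1+N_k^2}+\omega_k(1-p_k). \tag{2.10}$$

For DY, Lemma 2.6 gives $R_k\ge R_1$, $N_k\asymp R_k$ and $\|s_k\|=\omega_k/R_k\asymp1/R_k$. By (2.3), $R_k^{-4}+B_k\le C\Delta_k$. Taking $\ell=1/2$ in (2.6), we get

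$$1-\rho_k^2\le2(1+\rho_k)\le C(R_k^{-2}+R_k^2B_k)\le CR_k^2\Delta_k.$$

Now (2.5) gives $R_{k+1}^2\le(1+C\Delta_k)R_k^2$, so $R_k$ is bounded. This contradicts $R_k^{-4}\le C\Delta_k\to0$.

For FR, we have $|R_{k+1}-R_k|\le1/\gamma$ and $\max\{|t_k|,|t_{k+1}|\}\ge1/4$. Hence (2.3) forces $R_k\to\infty$. Put $\Delta_k'=\Delta_k+\Delta_{k+1}$. For large $k$,

$$\|s_k\|\asymp\frac{|t_k|}{R_k},\qquad \frac{1+t_k^2}{R_k^4}+B_k+B_{k+1}\le C\Delta_k'. \tag{2.11}$$

We claim that

$$\frac{|t_k|(1-p_k)}{R_k^2}\le C\Delta_k'. \tag{2.12}$$

If $|t_k|\ge1/4$, then (2.6) with $\ell=1/(8|t_k|)$ bounds the left side by $C(B_k+R_k^{-4})$. If $0<|t_k|<1/4$, then $\|s_k\|+\|s_{k+1}\|\le C/R_k$, and the unit vectors $u_k/R_k$ and $u_{k+1}/R_{k+1}$ differ by at most $C/R_k$. Lemma 2.7 and (2.8) give $1-p_k\le2(1-p_{k+1})+C/R_k^2$. The first case applies at index $k+1$, so the left side is at most $C(B_{k+1}+R_k^{-4})$. The case $t_k=0$ is trivial, and (2.12) follows from (2.11).

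Let $V_k=R_k^2-t_k/G_k^2$. Since $|t_k|\le G_kR_k$, we have $V_k/R_k^2\to1$. By (2.4),

$$V_{k+1}-V_k=\frac{(1+\rho_k)t_k}{G_{k+1}^2}+t_k\Big(\frac1{G_k^2}-\frac1{G_{k+1}^2}\Big).$$

The first term is at most $CR_k^2\Delta_k'$ by (2.10)–(2.12). So is the second, by (2.7) and $|t_k|\le CR_k^2\sqrt{\Delta_k'}$. Thus $V_{k+1}\le(1+C\Delta_k')V_k$ for large $k$. Then $V_k$ is bounded, contrary to $R_k\to\infty$. □

## 3. Analysis of nonconvergence

By Remark 2.4, we may take $\delta=2$ in all lemmas and proofs of this section. Until Theorem 3.8, "the method" means a fixed one of FR and DY. We identify $\mathbb C^{J+1}$ with $\mathbb R^{2J+2}$, write $\langle\cdot,\cdot\rangle$ for the real inner product, and denote coordinates by $x^{(0)},\dots,x^{(J)}$.

The first lemma produces exact solutions of the recurrences.

**Lemma 3.1** *Let $(u_k)$ be vectors with strictly increasing norms, and let $v_k=u_k-u_{k-1}$. Put $c_k=1/\|v_k\|^2$ for FR and $c_k=1/\langle v_k,u_k\rangle$ for DY, and define*

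$$g_k=c_kv_k,\qquad d_k=-c_ku_k,\qquad \alpha_k=\frac{2\langle v_k,u_k\rangle}{\|v_k\|^2+\|u_k\|^2},\qquad s_k=\alpha_kd_k. \tag{3.1}$$

*These satisfy (1.5), the recurrence in (1.2), and $\langle g_k,d_k\rangle<-\frac12\|g_k\|^2$. If $u_0=0$, then $d_1=-g_1$.*

**Proof** We have $2\langle v_k,u_k\rangle=\|v_k\|^2+\|u_k\|^2-\|u_{k-1}\|^2>\|v_k\|^2$, which gives the descent inequality. Also $d_k=-g_k+(c_k/c_{k-1})d_{k-1}$. For FR, $c_k=\|g_k\|^2$. For DY, $\langle g_k,u_k\rangle=1$, and hence

$$\langle d_{k-1},g_k-g_{k-1}\rangle=c_{k-1}\langle v_k,g_k\rangle=c_{k-1}\|g_k\|^2/c_k.$$

In both cases $c_k/c_{k-1}=\beta_k$. The other claims are immediate. □

An *orbit* of $f$ is a sequence $(x_k,d_k)_{k\in\mathbb Z}$ that satisfies (1.1), (1.5) and the recurrence in (1.2), with $g_k=\nabla f(x_k)$. No initial condition is imposed. It has a *spiral past* with ratio $\xi\in\mathbb C^{J+1}$ if, for all $k\le k_0$, it is given by (3.1) with

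$$u_{k-1}^{(j)}=\xi_ju_k^{(j)},\qquad |\xi_j|=\sigma\in(0,1)\quad(0\le j\le J).$$

For these $k$, the weights $a_j=|u_k^{(j)}|/\|u_k\|$ are constant and $\alpha_k=\alpha(\xi)$, where we define

$$\alpha(\xi)=\frac{\sum_ja_j^2|1-\xi_j|^2+1-\sigma^2}{\sum_ja_j^2|1-\xi_j|^2+1},\qquad H(\xi)=\frac{\operatorname{diag}(|1-\xi_j|^2)}{\alpha(\xi)}. \tag{3.2}$$

Since $c_k=\sigma^2c_{k-1}$, we have $g_k^{(j)}=\bar\xi_jg_{k-1}^{(j)}$ and $g_k-g_{k-1}=H(\xi)s_{k-1}$. Thus there is a center $z$ such that

$$g_k=H(\xi)(x_k-z),\qquad \|x_k-z\|=\sigma\|x_{k-1}-z\|\qquad(k\le k_0). \tag{3.3}$$

The next lemma recovers the initial condition $d_1=-g_1$.

**Lemma 3.2** *Let $0<\lambda<1\le\mu$, $f\in C^2$ and $\lambda I\preceq\nabla^2f\preceq\mu I$. Suppose that $f$ has an orbit with $(x_k)_{k\ge0}$ bounded and with a spiral past such that*

$$\operatorname{Im}\xi_j\le0,\qquad \lambda I\prec H(\xi)\prec I,\qquad \nabla^2f(x)\to H(\xi)\quad(\|x\|\to\infty).$$

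*Then there are a function $\tilde f$ with the same Hessian bounds and a starting point with the following property. The method, started with $d_1=-g_1$, makes finitely many steps with $\langle g_k,d_k\rangle<-\frac12\|g_k\|^2$ and then follows a tail of the given orbit. The function $\tilde f$ is locally as smooth as $f$. Outside a ball it is $C^\infty$, with bounded third and fourth derivatives.*

**Proof** *Step 1: a path of ratios.* Keep the weights fixed. First keep $\sigma$ fixed, and move the $\xi_j$ along the lower half circle so that the numbers $|1-\xi_j|^2$ move linearly to their mean with weights $a_j^2$. By (3.2), $\alpha$ does not change, and the eigenvalues of $H$ stay in $(\lambda,1)$.

Now all $\xi_j$ equal one number $1-Pe^{\mathrm i\varphi}$ with $P>0$, and $H$ is the scalar

$$H=\frac{P(1+P^2)}{2\cos\varphi}. \tag{3.4}$$

Each $(\varphi,H)\in(-\pi/2,\pi/2)\times(\lambda,1)$ determines $P$ continuously. The resulting ratio has modulus less than one because $P<2\cos\varphi$, and it is nonzero because $H\ne1$. Move to $\varphi=0$ and $H$ close to 1. We obtain a compact path ending at a real ratio $\xi_*>0$ with $\xi_*/(1-\xi_*)<1-\lambda$.

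*Step 2: a small change of ratio.* Suppose that the orbit has a spiral past with ratio $\xi$ on this path, and that $\nabla^2f\to H(\xi)$ at infinity. Let $\xi'$ be another point of the path, and put $\iota=\|\xi'-\xi\|$. In this step, constants depend only on the path.

Take $K<k_0$ very negative and put $\varrho=\|x_K-z\|\asymp1/\|u_K\|$. All later iterates satisfy $\|x_k-z\|\le\sigma\varrho$. Keep $u_k$ for $K\le k\le k_0$, and extend it backwards from $K$ with ratio $\xi'$. By Lemma 3.1, this defines new data $g_k',d_k',s_k'$ for $k\le K$ that join the old data for $k>K$. Define $x_k'$ for $k\le K$ by subtracting the new steps from $x_{K+1}$.

By (3.1), $\|g_K'-g_K\|+\|s_K'-s_K\|\le C\iota\varrho$. Hence the new center satisfies $\|z'-z\|\le C\iota\varrho$, and $\|x_k'-z\|\ge(1-C\iota)\varrho$ for all $k\le K$. Let

$$q(x)=\tfrac12\langle x-z',H(\xi')(x-z')\rangle.$$

On the shell $\sigma\varrho\le\|x-z\|\le(1+\sigma)\varrho/2$ we have

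$$\|\nabla^i(f-q)\|\le(C\iota+o(1))\varrho^{2-i}\qquad(i=0,1,2;\ K\to-\infty).$$

Join $f$ inside the shell to $q$ outside it by a smooth radial cutoff. On the shell, the new Hessian is $H(\xi')+O(\iota)+o(1)$.

If $\iota$ is below a constant depending only on the path and on $\lambda$, and $K$ is sufficiently negative, the Hessian bounds are preserved and all $x_k'$ lie outside the shell. By (3.3), the new sequence is an orbit of the new function. After finitely many such changes, the ratio is $\xi_*$ and the function equals $\frac H2\|x-z\|^2$ outside a ball.

*Step 3: the first iterate.* Renumber so that $x_2$ lies far out in the spiral past, and replace $u_0$ by 0. Then $g_1=u_1/\|u_1\|^2$ and $s_1=-g_1$, so we put $x_1=x_2+g_1$. By (3.1), $g_2=bg_1$, where $b=\xi_*/(1-\xi_*)$ for FR and $b=\xi_*$ for DY. Thus $x_1-z$ and $x_2-z$ are positive multiples of $g_1$. With $r_i=\|x_i-z\|$,

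$$\frac{\|g_1\|-\|g_2\|}{r_1-r_2}=1-b\in(\lambda,1).$$

We can therefore choose a smooth $F$ with $F(r)=Hr^2/2$ for $r\le r_2$, with $F'(r_1)=\|g_1\|$, and with $F''\in(\lambda,1)$ and eventually constant. Replace the function by $F(\|x-z\|)$ for $\|x-z\|\ge r_2$. The Hessian eigenvalues there are $F''(r)$ and $F'(r)/r$, both in $(\lambda,1)$. This gives $\tilde f$. □

We now construct a nonconvergent orbit for $\mu=1$. The idea comes from (2.8). The growth of $\|u_k\|$ is governed by $\int\psi$, but the decrease of $f$ by $\int(1-a)\psi$. We make the second integral much smaller than the first by concentrating $\psi$ near the end of each step. Small oscillations in additional coordinates keep different turns of the spiral apart.

Fix $\lambda\in(0,1)$, $\nu_*\in(\sqrt\lambda,1)$ and an integer $m\ge8$. Put $J=4m$, $Q=4m-5$ and $\nu_0=1$. Choose $\nu_1,\dots,\nu_J\in[\nu_*,1]$ and $c_*>0$ such that

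$$\max_{1\le j\le J}\operatorname{dist}(q\nu_j,\mathbb Z)\ge c_*q^{-1/(2m)}\qquad(q=1,2,\dots). \tag{3.5}$$

This is possible for small $c_*$, since the exceptional subset of $[0,1]^J$ has measure at most $(2c_*)^J\sum_qq^{-2}$. Let $D=\operatorname{diag}(\nu_0,\dots,\nu_J)$.

Fix a smooth nondecreasing $\chi$ on $[1,\infty)$ with $\chi(r)=r-1$ near 1 and $\chi(r)=1$ for $r\ge3$. Extend it by zero to $r<1$. For a small constant $\bar\tau>0$, define functions of $r$ by

$$\tau=\bar\tau\chi,\qquad h=\tau^m,\qquad A=\tau^{m-2},\qquad \varepsilon=\tau^{2m-5}. \tag{3.6}$$

Note that $\varepsilon h^2=\tau^Q$. From here through Theorem 3.6, all constants are independent of $k$ and $\bar\tau$, and $\bar\tau$ is taken sufficiently small. Since $\chi$ is Lipschitz as a function of $\log r$, for $r>1$ we have

$$|r'-r|\le\iota r,\quad \iota=O(\tau(r)^2)\quad\Longrightarrow\quad \frac{\tau(r')}{\tau(r)}=1+O\Big(\frac{\iota}{\tau(r)}\Big). \tag{3.7}$$

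The variable $Y=-\log(r\chi^m)$ is a decreasing bijection from $r\in(1,\infty)$ onto $\mathbb R$, and $hr=\bar\tau^me^{-Y}$. With $\theta=\chi/(\chi+mr\chi')$,

$$\frac{d\log r}{dY}=-\theta,\qquad \frac{d\log h}{dY}=-(1-\theta),\qquad \frac{\tau}{C\bar\tau}\le\theta\le1. \tag{3.8}$$

Let $S^a$ be the class of functions of $Y$ whose derivatives of every order, including order zero, are $O(\tau^a)$. In formulas, $S^a$ also stands for a member of this class. The function $\theta$ is smooth on $[1,\infty)$ and equals 1 for $r\ge3$. Hence $\theta\in S^0$ and $\tau^a\in S^a$.

Set $a_0=(1-JA^2)^{1/2}$, $a_j=A$ for $j\ge1$, and $\kappa=\sum_j\nu_j^2a_j^2=1+S^{2m-4}$. Define $L$ by

$$1-e^{-2L}=h^2\Big(\frac{1+\kappa h^2}{1-\varepsilon}-\kappa\Big),\qquad\text{so that}\qquad L=\tfrac12\varepsilon h^2(1+S^1). \tag{3.9}$$

The map $Y\mapsto Y-L(Y)$ is an increasing bijection of $\mathbb R$. Choose $(Y_k)_{k\in\mathbb Z}$ with $Y_{k-1}=Y_k-L(Y_k)$, and let a subscript $k$ denote evaluation at $Y_k$. Since $L>0$, we have $Y_k\to\pm\infty$ as $k\to\pm\infty$. In particular, $r_k\downarrow1$ as $k\to\infty$. Write $F^-(Y)=F(Y-L(Y))$. Taylor's formula with integral remainder gives

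$$F\in S^a\quad\Longrightarrow\quad F-F^-=LF'+S^{a+2Q}\in S^{a+Q}. \tag{3.10}$$

Let $R=b/(hr)$, where $b=1$ for FR and $b=2$ for DY. Then $R^-/R=e^{-L}$. Put $\sigma_j=e^{-L}a_j^-/a_j$. By (3.10), $\sigma_j=1+S^Q$ and $\sigma_0=e^{-L}+S^{Q+m}$. Define $w_j$ and $\xi_j=1-w_j$ by

$$|w_j|=\nu_jh,\qquad 2\operatorname{Re}w_j=\nu_j^2h^2+1-\sigma_j^2,\qquad \operatorname{Im}w_j>0.$$

Then

$$|\xi_j|=\sigma_j,\qquad w_j=\mathrm i\nu_jh(1+S^m),\qquad \arg\xi_j=-\nu_jh+O(h^3). \tag{3.11}$$

There is thus a sequence $(u_k)_{k\in\mathbb Z}$ with

$$|u_k^{(j)}|=R_ka_{j,k},\qquad u_{k-1}^{(j)}=\xi_{j,k}u_k^{(j)}.$$

Its norms $R_k$ increase strictly. Define $g_k,d_k,\alpha_k,s_k$ by (3.1).

We have $\|v_k\|^2=\kappa_kh_k^2R_k^2$, so (3.9) gives exactly $\alpha_k=h_k^2/(1-\varepsilon_k)$. Hence $s_k=-\Gamma_ku_k$, where

$$\Gamma=\frac1{(1-\varepsilon)\kappa R^2}\quad\text{for FR},\qquad \Gamma=\frac2{(1+\kappa h^2)R^2}\quad\text{for DY}.$$

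In both cases $\Gamma=bR^{-2}(1+S^{2m-5})$. Define approximate iterates by $\hat x_k^{(j)}=\Gamma_ku_k^{(j)}/\bar w_{j,k}$. Direct substitution gives

$$g_k=(1-\varepsilon_k)D^2\hat x_k,\qquad s_k^{(j)}=-\bar w_{j,k}\hat x_k^{(j)}, \tag{3.12}$$

$$\nu_j|\hat x_k^{(j)}|=a_{j,k}r_k(1+O(\varepsilon_k)),\qquad \|s_k\|=h_kr_k(1+O(\varepsilon_k)). \tag{3.13}$$

**Lemma 3.3** *There are points $x_k$, $k\in\mathbb Z$, with $x_{k+1}-x_k=s_k$ and*

$$x_k=\hat x_k+\tfrac12(1-\theta_k)\varepsilon_ks_k+O(\tau_k\varepsilon_k\|s_k\|). \tag{3.14}$$

**Proof** Work in one coordinate $j$, and omit $j$ from the notation. By (3.8), (3.10) and (3.11),

$$\Gamma^-/\Gamma=1+2L+S^{Q+m},\qquad \bar w/\bar w^-=1-(1-\theta)L+S^{Q+m}.$$

Consequently $\hat x_{k-1}=(1-\Pi_k)\hat x_k$, where

$$1-\Pi=\xi\big(1+(1+\theta)L+S^{Q+m}\big),\qquad \Pi=\mathrm i\nu h(1+S^m). \tag{3.15}$$

By (3.12), $\hat x_{k-1}+s_{k-1}=\bar\xi_{k-1}\hat x_{k-1}$. Since $\xi^-=\xi+S^{Q+m}$, it follows that

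$$\hat x_k-\hat x_{k-1}-s_{k-1}=E_k\hat x_k,\qquad E=1-\sigma^2\big(1+(1+\theta)L\big)+S^{Q+m}.$$

Thus $E\in S^Q$ in every coordinate, and $E=(1-\theta)L+S^{Q+m}$ in coordinate 0.

We sum these defects by parts. For $F\in S^a$, put

$$F^\flat=F/\Pi\in S^{a-m},\qquad F^\sharp=-(1-\Pi)\big(F^\flat-(F^\flat)^-\big)\in S^{a-m+Q}.$$

Then $F_l\hat x_l=F_l^\flat\hat x_l-F_{l-1}^\flat\hat x_{l-1}+F_l^\sharp\hat x_l$. Apply this to $E$ and then to $E^\sharp$. The boundary terms at $+\infty$ vanish, and we obtain

$$e_k:=\sum_{l>k}E_l\hat x_l=-E_k^\flat\hat x_k-E_k^{\sharp\flat}\hat x_k+\sum_{l>k}E_l^{\sharp\sharp}\hat x_l .$$

Here $E^{\sharp\flat}\in S^{2Q-2m}$ and $E^{\sharp\sharp}\in S^{3Q-2m}$. Since $hr=\bar\tau^me^{-Y}$ and $L_l=Y_l-Y_{l-1}$, integral comparison gives $\sum_{l>k}L_lh_lr_l\le h_kr_k$. So the last series converges absolutely, and the last two terms are $O(\tau_k^{2Q-2m}r_k)$. This proves that $e_k$ exists and that

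$$e_k=\frac{E_k}{\nu^2h_k^2}(1+O(h_k))\,s_k+O(\varepsilon_k^2h_k^2r_k).$$

Put $x_k=\hat x_k+e_k$ in each coordinate. Then $x_k-x_{k-1}=s_{k-1}$. In coordinate 0, (3.9) gives $E/h^2=\frac12(1-\theta)\varepsilon+O(\tau\varepsilon)$. In the other coordinates, $E/h^2=O(\varepsilon)$ and $|s_k^{(j)}|=A_k\|s_k\|\le\tau_k\|s_k\|$. This proves (3.14). □

Let $\mathcal B_k$ and $\mathcal B_k'$ be the closed balls about $x_k$ with radii $\|s_k\|/\tau_k$ and $\|s_k\|/4$, respectively. Put

$$\ell_k(x)=\frac{\langle x-x_k,s_k\rangle}{\|s_k\|^2},\qquad Z_k=\{x\in\mathcal B_k:\ -2\tau_k\le\ell_k(x)\le1-3\tau_k\}.$$

By (3.7), (3.13) and (3.14),

$$\|Dx_k\|=r_k(1+O(\varepsilon_k)),\qquad \tau(\|Dx\|)=\tau_k(1+O(\tau_k^{m-2}))\quad(x\in\mathcal B_k). \tag{3.16}$$

**Lemma 3.4** *The sets $Z_k$ are pairwise disjoint, and so are the balls $\mathcal B_k'$.*

**Proof** It suffices to consider $i>k$ with $\mathcal B_i\cap\mathcal B_k\ne\emptyset$. Write $\tau=\tau_k$. Since $\tau_l$ and $r_l$ are nonincreasing in $l$,

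$$\|x_i-x_k\|\le C\tau^{m-1}r_k. \tag{3.17}$$

By (3.16), $\log(r_k/r_i)\le C\tau^{m-1}$, and $\tau_l\asymp\tau$ for $k\le l\le i$. By (3.8) and (3.9), each of these steps decreases $\log r$ by at least $C^{-1}\tau^{Q+1}$. Therefore

$$i-k\le C\tau^{3-3m},\qquad T:=\sum_{l=k+1}^ih_l\le C\tau^{3-2m}.$$

By (3.11) and (3.15), the argument of $\hat x_i^{(j)}/\hat x_k^{(j)}$ is $\nu_jT+O(\tau^3)$ modulo $2\pi$. On the other hand, $|\hat x_k^{(j)}|\ge C^{-1}\tau^{m-2}r_k$, so (3.14) and (3.17) show that this quotient is $1+O(\tau)$.

Coordinate 0 now gives $T=2\pi q+O(\tau)$ for an integer $q\ge0$. The other coordinates give $\operatorname{dist}(q\nu_j,\mathbb Z)\le C\tau$. If $q\ge1$, then (3.5) yields $\tau^{1-3/(2m)}\le C\tau$, which is false for small $\bar\tau$. Hence $T=O(\tau)$.

Since $s_l^{(j)}/s_{l-1}^{(j)}=1+O(h_l)$, we have $\|s_l-s_k\|\le CT\|s_k\|$ for $k\le l\le i$. Thus

$$x_i-x_k=(i-k)\big(s_k+O(T\|s_k\|)\big).$$

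This shows that $\mathcal B_i'\cap\mathcal B_k'=\emptyset$. With (3.17), it also gives $i-k\le C/\tau$, so in fact $T\le C\tau^{m-1}$. For $x\in\mathcal B_i$ we then have

$$\ell_k(x)-\ell_i(x)=\ell_k(x_i)+\Big\langle x-x_i,\frac{s_k}{\|s_k\|^2}-\frac{s_i}{\|s_i\|^2}\Big\rangle=i-k+O(\tau^{m-2})>1-\tau.$$

For $x\in Z_i\cap Z_k$, the left side would be at most $1-3\tau_k+2\tau_i\le1-\tau$. So $Z_i\cap Z_k=\emptyset$. □

**Lemma 3.5** *There is $f\in C^3(\mathbb R^{8m+2})$ with $\lambda I\preceq\nabla^2f\preceq I$ and $\nabla f(x_k)=g_k$ for all $k\in\mathbb Z$. Its third derivative is bounded and Hölder continuous with exponent $(m-7)/(m+1)$. The resulting orbit satisfies the hypotheses of Lemma 3.2.*

**Proof** *Step 1: the base function.* Let

$$f_0(x)=\int_0^{\|Dx\|}(1-\varepsilon(r))\,r\,dr,\qquad\text{so that}\qquad \nabla f_0(x)=\big(1-\varepsilon(\|Dx\|)\big)D^2x.$$

This function is $C^4$ and is quadratic outside a bounded set. Since $0\le r\,d\varepsilon/dr\le C\bar\tau$,

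$$(\nu_*^2-C\bar\tau)I\preceq\nabla^2f_0(x)\preceq\big(1-\varepsilon(\|Dx\|)\big)I. \tag{3.18}$$

By (3.7) and (3.16), $\varepsilon(\|Dx_k\|)-\varepsilon_k=O(\varepsilon_k^2/\tau_k)=O(\tau_k\varepsilon_kh_k)$. Also $D^2s_k=s_k+O(\tau_k\|s_k\|)$. Hence (3.12)–(3.14) give

$$\nabla f_0(x_k)-g_k=\tfrac12(1-\theta_k)\varepsilon_ks_k+O(\tau_k\varepsilon_k\|s_k\|). \tag{3.19}$$

*Step 2: the corrections.* Let $W_\tau$ be the convolution of $a\mapsto\frac12\max\{(a+\tau)(1-4\tau-a),0\}$ with a standard even mollifier supported in $[-\tau,\tau]$. Then $W_\tau$ is supported in $[-2\tau,1-3\tau]$, and

$$|W_\tau|\le1,\qquad W_\tau'(0)=\tfrac12(1-5\tau),\qquad W_\tau''\ge-1,\qquad |W_\tau^{(i)}|\le C\tau^{1-i}\quad(1\le i\le4).$$

The bound $W_\tau''\ge-1$ holds because both corners of the original function are convex.

Fix a smooth cutoff $\zeta$ with values in $[0,1]$, supported in the unit ball and equal to 1 near the origin. Define

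$$\Phi_k(x)=(1-\theta_k)\varepsilon_k\|s_k\|^2\,W_{\tau_k}(\ell_k(x))\,\zeta\Big(\frac{\tau_k(x-x_k)}{\|s_k\|}\Big),$$

$$\Theta_k(x)=\langle b_k,x-x_k\rangle\,\zeta\Big(\frac{4(x-x_k)}{\|s_k\|}\Big),\qquad b_k=\nabla f_0(x_k)-g_k-\nabla\Phi_k(x_k).$$

These functions are supported in $Z_k$ and $\mathcal B_k'$, respectively. By (3.19), $\|b_k\|\le C\tau_k\varepsilon_k\|s_k\|$. Differentiation gives

$$\nabla^2\Phi_k\succeq-(1-\theta_k+C\tau_k)\varepsilon_kI,\qquad \|\nabla^2\Theta_k\|\le C\tau_k\varepsilon_k, \tag{3.20}$$

$$\|\nabla^i\Phi_k\|+\|\nabla^i\Theta_k\|\le C\varepsilon_k\tau_k^{1-i}\|s_k\|^{2-i}\qquad(1\le i\le4). \tag{3.21}$$

Set

$$f=f_0-\sum_{k\in\mathbb Z}(\Phi_k+\Theta_k).$$

*Step 3: smoothness and interpolation.* Since $\|s_k\|\ge C^{-1}\tau_k^m$, the bounds (3.21) for $i=3$ and $i=4$ are at most $C\tau_k^{m-7}$ and $C\tau_k^{-8}$. So the $\eta$-Hölder seminorms of $\nabla^3\Phi_k$ and $\nabla^3\Theta_k$ are at most

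$$C\tau_k^{(m-7)(1-\eta)-8\eta},$$

and the exponent is zero for $\eta=(m-7)/(m+1)$.

By Lemma 3.4, each point lies in the support of at most one $\Phi_k$ and at most one $\Theta_i$. The series is locally finite as $k\to-\infty$, and the $C^3$ norms of its terms tend to zero as $k\to+\infty$. It therefore converges in $C^3$ on compact sets, and its sum has the stated regularity. Since $x_k\in Z_k\cap\mathcal B_k'$, only the terms of index $k$ contribute at $x_k$. Hence $\nabla f(x_k)=g_k$.

*Step 4: the Hessian.* By (3.18) and (3.21), $\nabla^2f\succeq(\nu_*^2-C\bar\tau)I\succeq\lambda I$. For the upper bound, first let $x\in Z_k$. If also $x\in\mathcal B_i'$, then $\tau_i\asymp\tau_k$ by (3.16). Thus (3.16), (3.18) and (3.20) give

$$\nabla^2f(x)\preceq\big(1-(\theta_k-C\tau_k)\varepsilon_k\big)I\preceq I,$$

because $\theta_k\ge\tau_k/(C\bar\tau)$ by (3.8). If $x\in\mathcal B_i'$ lies in no $Z_k$, then $\nabla^2f(x)\preceq(1-(1-C\tau_i)\varepsilon_i)I\preceq I$. At all other points, (3.18) applies.

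*Step 5: the past.* For $r\ge3$, the functions in (3.6) are constant and $\theta=1$. So the orbit has a spiral past with $\operatorname{Im}\xi_j<0$ and $H=(1-\bar\tau^{2m-5})D^2$, and $\lambda I\prec H\prec I$. For very negative $k$ we have $\Phi_k=0$, and (3.3) shows that $b_k=Hx_k-g_k$ is constant. Hence $\|\nabla^2\Theta_k\|\le C\|b_k\|/\|s_k\|\to0$ as $k\to-\infty$, and $\nabla^2f(x)\to H$ at infinity. Finally, $(x_k)_{k\ge0}$ is bounded by (3.16). □

**Theorem 3.6** *Let $0<\lambda<\mu$, $0<\eta<1$ and $\delta=2/\mu$. Let $m\ge8$ be an integer with $(m-7)/(m+1)\ge\eta$, and let $n=8m+2$. For each of the FR and DY methods there are $f\in C^3(\mathbb R^n)$ and $x_1\in\mathbb R^n$ such that:*

*(1) $\lambda I\preceq\nabla^2f\preceq\mu I$, and $\nabla^3f$ is $\eta$-Hölder continuous on $\mathbb R^n$;*

*(2) the sequence given by (1.1), (1.2) and (1.5) satisfies $g_k^Td_k<-\frac12\|g_k\|^2$ and $f(x_{k+1})<f(x_k)$ for all $k\ge1$;*

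*(3) $\lim_{k\to\infty}\|g_k\|=\mu>0$.*

**Proof** By Remark 2.4 we may take $\mu=1$. Apply Lemma 3.2 to the function and orbit of Lemma 3.5. The resulting third derivative is locally $\eta$-Hölder, and outside a ball it is bounded together with its derivative. This gives (1). Lemmas 3.1, 3.2 and 2.5 give (2). Since $r_k\to1$ and $\tau_k\to0$, (3.12) and (3.13) give (3). □

Above the critical value, no amount of smoothness helps. For $x,u\in\mathbb R^2$, write $x\wedge u=\det(x,u)$.

**Theorem 3.7** *Let $\delta\mu>2$. For each of the FR and DY methods there are a strongly convex $f\in C^\infty(\mathbb R^2)$ with $\mu$-Lipschitz gradient and a starting point for which (1.3) fails.*

**Proof** With $\delta=2$ we have $\mu>1$. Choose a smooth nonincreasing function $p(r)$ with $p=\mu$ for $r\le1$, with $p=H:=9/10$ for $r$ beyond some $r_*$, and with $p+rp'\ge1/2$. Define $f$ by $\nabla f(x)=p(\|x\|)x$. Then $\frac12I\preceq\nabla^2f\preceq\mu I$.

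For small $P>0$, choose $\varphi\in(0,\pi/2)$ satisfying (3.4). For $k\le0$, take a spiral with ratio $1-Pe^{\mathrm i\varphi}$ and center 0, scaled so that $\|x_0\|\ge r_*$. Continue it by the method, with $u_k$ as in Lemma 2.6. The identities of that lemma remain valid, and for DY, $t_{k+1}=1/(\omega_kp_k)\ge1/(2\mu)$.

The step $s_k$ is parallel to $u_k$, and $u_{k+1}-u_k$ is parallel to $x_{k+1}$. Hence

$$x_{k+1}\wedge u_{k+1}=x_{k+1}\wedge u_k=x_k\wedge u_k.$$

On the spiral, $H|x_k\wedge u_k|$ equals $\sin\varphi/P$ for FR and $\tan\varphi$ for DY. In particular, no iterate is zero. For both methods $N_k\ge H|x_k\wedge u_k|/(2\mu)$, which tends to infinity uniformly in $k$ as $P\to0$. Fix $P$ so small that $\omega_k\ge\max\{5/3,2/\mu\}$ for all $k$.

A step multiplies the component of $x_k$ along $d_k$ by $1-\omega_kp(\|x_k\|)$ and preserves the orthogonal component. The modulus of this factor always lies in $[1/2,2\mu]$. It is at least 1 if $\|x_k\|\le1$, and at most 1 if $\|x_k\|\ge r_*$. So $(x_k)_{k\ge0}$ is bounded and $\|x_k\|\ge1/2$. Lemma 3.2 with $\lambda=1/2$ completes the proof. □

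For the remaining two methods, smoothness does not help even at the critical value.

**Theorem 3.8** *Let $\delta\mu\ge2$. Then (1.3) can fail under Assumption 2.1 for the CD method on a strongly convex function in $C^\infty(\mathbb R^2)$, and for the PRP method on a nonconvex function in $C^\infty(\mathbb R)$.*

**Proof** With $\delta=2$, it suffices to give examples with 1-Lipschitz gradients. Note that $\alpha_1=1$.

For CD, let $f(a,b)=\frac12(a^2+b^2)-F(a)$, where $F$ is smooth, $F=0$ on $(-\infty,1]$, $0\le F''\le1/2$ and $F'(2)>0$. From $x_1=(2,1)$ we obtain $x_2=(F'(2),0)$. All later iterates remain in the unit disk, where $g_k=x_k$. The CD formula gives $t_{k+1}=2-\omega_kp_k\in(0,2)$.

Put $M_k=|g_k\wedge d_k|/G_k^2$, so that $N_k^2=t_k^2+M_k^2$ and $M_2>0$. For $k\ge2$ we have $g_{k+1}\wedge d_k=g_k\wedge d_k$, and hence

$$t_{k+1}=\frac2{1+t_k^2+M_k^2},\qquad M_{k+1}=\frac{M_k}{t_k},\qquad G_{k+1}^2\ge\frac{G_k^2}{1+4/M_k^2}.$$

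The first relation gives $t_kt_{k+1}\le(1+M_k^2)^{-1/2}$, so $M_{k+2}\ge M_k(1+M_k^2)^{1/2}$. Thus $\sum_{k\ge2}M_k^{-2}<\infty$ and $\inf_kG_k>0$.

For PRP, choose a smooth even $f$ with $|f''|\le1$, with $f'(x)=x$ on $[0,1.9]$, and with $f'=1$ on $[2.9,\infty)$. From $x_1=2.9$ we obtain $x_2=t_2=1.9$. For $k\ge2$,

$$\omega_k=\frac{2t_k^2}{1+t_k^2},\qquad t_{k+1}=1-\omega_kt_k,\qquad x_{k+1}=\frac{1-t_k^2}{1+t_k^2}\,x_k.$$

If $|t_k|\ge1.9$, then $\omega_k>1.56$ and $|t_{k+1}|\ge1.03|t_k|$. Hence $\sum t_k^{-2}<\infty$, and $|g_k|=|x_k|$ has a positive limit. □

## 4. Final remarks

Under the assumptions of [4], and over all dimensions, the exact range of guaranteed convergence of the FR and DY methods with (1.5) is $0<\delta\mu<2$. A Lipschitz third derivative adds precisely the endpoint $\delta\mu=2$, and no smaller Hölder exponent does so.

The example of Theorem 3.6 uses a particular starting point, and its dimension grows as $\eta\to1$. We do not know the critical smoothness in a fixed dimension. We have also not determined the exact ranges for two of the other methods. For PRP, Theorems 2.9 and 3.8 show that the range is exactly $0<\delta\mu<2$. For CD we have shown only that it excludes $\delta\mu\ge2$, and for well-defined runs of LS only that it contains $0<\delta\mu<20/9$.
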